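# ON THE LIMITS OF ROW SUM CONDITIONS FOR ALGEBRAIC INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $n\times n$ matrix with zero diagonal and absolute row sums $g_1,\dots,g_n$, and let $\lambda_1,\dots,\lambda_n$ be distinct real numbers. We prove an inverse Gershgorin theorem: if $|\lambda_i-\lambda_j|\ge g_i+g_j$ for all $i\ne j$, then $A+D$ has these eigenvalues for some real diagonal matrix $D$. The classical condition is $|\lambda_i-\lambda_j|\ge2\max(g_i,g_j)$. We also prove two lower bounds for every continuous homogeneous gap condition, valid for all $n$, that involves only $g_i,g_j,|a_{ij}|,|a_{ji}|$. The new condition attains both. In particular, gaps of at least $\alpha\max(g_i,g_j)+\beta\min(g_i,g_j)$ guarantee solvability for all $n$ if and only if $\alpha\ge1$ and $\alpha+\beta\ge2$. The existence theorem is extended to the multiplicative and general problems under the usual normalizations. For the additive problem with strict inequalities, a linearly convergent algorithm is given.

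*Mathematics subject classification:* 15A18, 15A29, 65F18.
*Key words:* Inverse eigenvalue problem, Gershgorin theorem, Real solvability, Lower bound.

## 1. Introduction

Let $n\ge2$, and let distinct real numbers $\lambda_1,\dots,\lambda_n$ be prescribed. Three problems will be considered.

**Problem A** (additive). For a real matrix $A=(a_{ij})$ with $a_{ii}=0$, determine a real $D=\mathrm{diag}(c_1,\dots,c_n)$ for which the spectrum of $A+D$ is $\{\lambda_1,\dots,\lambda_n\}$.

**Problem M** (multiplicative). For a real matrix $A$ with $a_{ii}=1$, do the same for $DA$.

**Problem G** (general). For real matrices $A$ and $A_k=(a_{ij}^{(k)})$, $k=1,\dots,n$, with $a_{ii}^{(k)}=\delta_{ik}$, determine $c\in\mathbb R^n$ for which $A(c)=A+\sum_kc_kA_k$ has this spectrum.

Over the complex numbers Problem A is always solvable [1,7]. Real solutions need not exist. Sufficient conditions that compare the gaps of the spectrum with the row sums $g_i=\sum_{j\ne i}|a_{ij}|$ go back to de Oliveira [6] and Hadeler [10]. Symmetric problems have also been treated in other norms [9,11]; see the survey [5]. Zhang [13] obtained a family of conditions for Problem G, depending on a parameter $K>0$. For Problem A it reads

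$$|\lambda_i-\lambda_j|\ge (K+1)g_i+\Big(\frac1K-1\Big)|a_{ij}|,\qquad i\ne j. \tag{1}$$

The choice $K=1$ gives the classical condition

$$|\lambda_i-\lambda_j|\ge 2\max(g_i,g_j),\qquad i\ne j, \tag{2}$$

and its analogue for Problem G covers the results of [2,10,12,14]; see [13, Remark 2].

We ask how far (1) can be improved. Two situations give obstructions. When $g_i=g_j=|a_{ij}|=|a_{ji}|=1$, (1) demands the gap $K+1/K$. When $g_i=1$ and the other three quantities are negligible, it demands $K+1$. We show that no continuous homogeneous condition in these four quantities, valid for all $n$, can demand less than $2$ in the first situation or less than $1$ in the second. Thus (1) attains the first bound at $K=1$ and approaches the second as $K\to0$, but is never close to both. Our main result is that both are attained by the sufficient condition

$$|\lambda_i-\lambda_j|\ge g_i+g_j,\qquad i\ne j. \tag{3}$$

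It says that the Gershgorin discs, recentred at the *prescribed eigenvalues*, do not overlap.

The fixed point argument of [13] does not give (3). It keeps $\lambda_j$ outside the disc centred at the unknown $c_i$, and $c_i$ may be as far as $g_i$ from $\lambda_i$. We instead study the row sums as functions on the manifold of matrices with the prescribed spectrum. The main step is to exclude certain critical points by means of the traces of a matrix and of its square.

Section 2 contains this argument. Section 3 derives the solvability conditions for Problems G, A and M. The lower bounds are proved in Section 4, and an algorithm is given in Section 5.

We use the following notation. The $\lambda_i$ may be numbered in any way, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and $[X,B]=XB-BX$. For a complex matrix $B=(b_{ij})$ let

$$g_i(B)=\sum_{j\ne i}|b_{ij}|,\qquad \xi_i(B)=b_{ii}-\lambda_i .$$

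The set $\mathcal M$ of complex matrices similar to $\Lambda$ is a closed complex submanifold of $\mathbb C^{n\times n}$ of dimension $n^2-n$. Its tangent space at $B$ consists of the matrices $[X,B]$.

## 2. Matrices with the Prescribed Spectrum

**Theorem 1.** *Let $r_1,\dots,r_n>0$ satisfy*

$$|\lambda_i-\lambda_j|\ge r_i+r_j,\qquad i\ne j, \tag{4}$$

*and let $\mathcal D$ be the set of complex matrices $A$ with zero diagonal and $g_i(A)<r_i$ for all $i$. There is exactly one holomorphic map $x:\mathcal D\to\mathbb C^n$ with $x(0)=0$ and*

$$\Lambda+\mathrm{diag}\,x(A)+A\in\mathcal M,\qquad A\in\mathcal D .$$

*It satisfies $|x_i(A)|\le g_i(A)$, and $x(A)$ is real when $A$ is real.*

Three lemmas are needed. After a permutation similarity we may assume in this section that $\lambda_1<\dots<\lambda_n$. With $R_{ij}=\sum_{i<k<j}r_k$, condition (4) gives

$$\lambda_j-\lambda_i\ge r_i+r_j+2R_{ij},\qquad i<j. \tag{5}$$

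Call $B\in\mathcal M$ *admissible* if $g_i(B)<r_i$ and $|\xi_i(B)|\le r_i$ for all $i$. If $B$ is admissible and $g_i(B)=0$, then $b_{ii}$ is an eigenvalue, so $\xi_i(B)=0$ by (4). In particular, $\Lambda$ is the only admissible diagonal matrix.

**Lemma 1.** *Let $B$ be admissible. Suppose that $\Phi=(\phi_{ij})$ commutes with $B$, and that there are numbers $\mu_i\ge0$, with $\mu_i>0$ whenever $g_i(B)>0$, such that*

*(a) $|\phi_{ki}|\le\mu_i$ for all $k,i$;*

*(b) $b_{ik}\phi_{ki}=\mu_i|b_{ik}|$ for all $k\ne i$;*

*(c) $\phi_{ii}=0$ for all $i$, except possibly for one index $q$ with $|\xi_q(B)|>g_q(B)$.*

*Then $B=\Lambda$.*

*Proof.* Write $g_i,\xi_i$ for their values at $B$, and let $u_i=\mathrm{Re}\,\xi_i$. Put $\chi_q=0$ for the exceptional index, if there is one, and $\chi_i=1$ otherwise. Call two distinct indices $i,j$ *linked* if at least one of $b_{ij},b_{ji}$ is nonzero, and *doubly linked* if both are. Let

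$$w_{ij}=\chi_j|b_{ij}|+\chi_i|b_{ji}|$$

for a doubly linked pair, and $w_{ij}=0$ otherwise.

*Step 1. Linked indices $i<j$ satisfy*

$$u_i-u_j>2R_{ij}+w_{ij}. \tag{6}$$

By (b), the $(i,i)$ entry of $B\Phi=\Phi B$ gives

$$\mu_ig_i=\sum_{k\ne i}\mu_k|b_{ki}|. \tag{7}$$

Let $i\neq j$ be any indices with $b_{ij}\ne0$. Then $|\phi_{ji}|=\mu_i>0$, and the $(j,i)$ entry gives

$$(b_{jj}-b_{ii})\phi_{ji}=\sum_{k\ne i}\phi_{jk}b_{ki}-\sum_{k\ne j}b_{jk}\phi_{ki}.$$

By (a), (c) and (7), the first sum has modulus at most $\mu_ig_i-\chi_j\mu_j|b_{ji}|$. The second has modulus at most $\mu_ig_j-\chi_i\mu_i|b_{ji}|$. Hence

$$|b_{jj}-b_{ii}|\le g_i+g_j-|b_{ji}|\Big(\chi_i+\chi_j\frac{\mu_j}{\mu_i}\Big). \tag{8}$$

For a doubly linked pair, (8) also holds with $i$ and $j$ interchanged. If neither index is exceptional, average the two inequalities with weights $\mu_i/(\mu_i+\mu_j)$ and $\mu_j/(\mu_i+\mu_j)$. If one is exceptional, use (8) with that index in the role of $j$. For every linked pair we obtain

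$$|b_{jj}-b_{ii}|\le g_i+g_j-w_{ij}<r_i+r_j-w_{ij}.$$

For $i<j$ we have $\mathrm{Re}(b_{jj}-b_{ii})=\lambda_j-\lambda_i+u_j-u_i$, so (5) yields (6).

*Step 2. The partial sums $S_k=u_1+\dots+u_k$ are nonnegative.*

We have $S_0=0$, and $S_n=0$ because $\mathrm{tr}\,B=\mathrm{tr}\,\Lambda$. For $i\le k<j$,

$$2S_k=S_{i-1}+S_j+(u_i-u_j)+\sum_{i<t\le k}u_t-\sum_{k<t<j}u_t .$$

If $i,j$ are linked, then (6) and $|u_t|\le r_t$ give

$$2S_k>S_{i-1}+S_j+R_{ij}+w_{ij},\qquad i\le k<j. \tag{9}$$

Suppose that the minimum of the partial sums is negative and is attained at $k$. By (9), no linked pair has $i\le k<j$. Thus $B$ is block diagonal, and $b_{11}+\dots+b_{kk}$ is a sum of $k$ distinct eigenvalues. Such a sum is at least $\lambda_1+\dots+\lambda_k$. Hence $S_k\ge0$, a contradiction.

Put $y_i=S_{i-1}+S_i$. Since $u_i=S_i-S_{i-1}$, we have $y_i\ge|u_i|$.

*Step 3. Every doubly linked pair satisfies*

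$$y_i,\ y_j\ \ge\ \tau:=\min(|b_{ij}|,|b_{ji}|). \tag{10}$$

If $i<j$ and neither is exceptional, then $w_{ij}\ge2\tau$. So (9) gives $S_i>\tau$ and $S_{j-1}>\tau$.

It remains to consider a doubly linked pair $\{q,j\}$. Here $\tau\le w_{qj}=|b_{qj}|<r_q$. Since $|\xi_q|>g_q$, the eigenvalue $\lambda_q$ lies outside the $q$th Gershgorin disc of $B$. Hence $|\lambda_q-b_{kk}|\le g_k$ for some $k\ne q$. We may assume $k<q$. Indeed, changing the signs of $B,\Lambda,\Phi$ and reversing the order of the indices preserves the hypotheses and reverses the sequence $S_0,\dots,S_n$. By (5),

$$u_k\ge\lambda_q-\lambda_k-g_k>r_q+2R_{kq}.$$

Therefore $r_k>r_q$, and $S_t\ge u_k-R_{kq}>r_q$ for $k\le t<q$. In particular $y_q\ge S_{q-1}>\tau$. For $y_j$ there are three cases.

- If $j>q$, then (9) gives $2S_{j-1}>S_{q-1}+w_{qj}>2\tau$.
- If $k\le j<q$, then $S_j>r_q>\tau$.
- If $j<k$, then (9) gives $2S_j>R_{jq}+w_{qj}\ge r_k+w_{qj}>2\tau$.

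This proves (10).

*Step 4. The trace of $B^2$.*

The real part of $\mathrm{tr}\,B^2=\mathrm{tr}\,\Lambda^2$ is

$$\mathrm{Re}\sum_{i<j}b_{ij}b_{ji}=-\sum_i\lambda_iu_i-\frac12\sum_iu_i^2+\frac12\sum_i(\mathrm{Im}\,\xi_i)^2 .$$

Summation by parts, Step 2 and (4) give

$$-\sum_i\lambda_iu_i=\sum_{k=1}^{n-1}S_k(\lambda_{k+1}-\lambda_k)\ge\sum_ir_iy_i .$$

With $V_i=r_iy_i-u_i^2/2$ we get

$$\sum_iV_i\le\sum_{i<j}|b_{ij}b_{ji}|. \tag{11}$$

Now $|u_i|\le\min(y_i,r_i)$, and $r_it-t^2/2$ is increasing on $[0,r_i]$. Hence

$$V_i\ge r_it-t^2/2\qquad\text{for }0\le t\le\min(y_i,r_i). \tag{12}$$

In particular $V_i\ge0$, and $V_i>0$ if $y_i>0$. For a doubly linked pair, (10) allows $t=\tau$ in (12) at both indices. Since $|b_{ij}|<r_i$ and $|b_{ji}|<r_j$,

$$\frac{|b_{ij}|}{r_i}V_i+\frac{|b_{ji}|}{r_j}V_j\ge(|b_{ij}|+|b_{ji}|)\tau-\tau^2=|b_{ij}b_{ji}|.$$

Summing over these pairs and using (11), we find $\sum_iV_i\le\sum_i(g_i/r_i)V_i$. As $g_i<r_i$, all $V_i$ vanish, and so do all $S_k$. By (9) there is no linked pair. Thus $B$ is diagonal and $B=\Lambda$. ∎

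Fix an integer $p\ge2$, and define

$$N(B)=\sum_i\Big(\frac{g_i(B)}{r_i}\Big)^p,\qquad E_i(B)=|\xi_i(B)|-g_i(B),\qquad E(B)=\max_iE_i(B).$$

The function $N$ is convex on $\mathbb C^{n\times n}$. A prime will denote a one-sided directional derivative.

**Lemma 2.** *Let $B\ne\Lambda$ be admissible. There is a matrix $X$ with $N'(B;[X,B])<0$. If $q$ is an index with $E_q(B)>0$, then $X$ can be chosen so that also $E_q'(B;[X,B])>0$.*

*Proof.* Let $\Sigma_i$ be the compact convex set of matrices $\Phi$ that vanish outside column $i$ and satisfy

$$\phi_{ii}=0,\qquad |\phi_{ki}|\le1,\quad b_{ik}\phi_{ki}=|b_{ik}|\quad(k\ne i).$$

Then $g_i'(B;Z)=\max_{\Phi\in\Sigma_i}\mathrm{Re}\,\mathrm{tr}(\Phi Z)$. Consequently $N'(B;Z)$ and $-E_q'(B;Z)$ are the maxima of $\mathrm{Re}\,\mathrm{tr}(\Phi Z)$ over, respectively,

$$\Sigma=\sum_i\nu_i\Sigma_i,\qquad \widetilde\Sigma=\Sigma_q-\frac{\bar\xi_q}{|\xi_q|}e_qe_q^T .$$

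Here $\nu_i=p\,g_i^{p-1}/r_i^p$, and $e_q$ is the $q$th coordinate vector. Let $\mathcal C$ be $\Sigma$ for the first assertion, and the convex hull of $\Sigma\cup\widetilde\Sigma$ for the second.

We claim that no $\Phi\in\mathcal C$ commutes with $B$. Suppose that one does. It belongs to $(1-\kappa)\Sigma+\kappa\widetilde\Sigma$ for some $\kappa\in[0,1]$, where $\kappa=0$ for the first assertion.

If $\kappa<1$, Lemma 1 applies with $\mu_i=(1-\kappa)\nu_i+\kappa\delta_{iq}$ and gives $B=\Lambda$. If $\kappa=1$, then $\Phi$ vanishes outside column $q$ and $\phi_{qq}\ne0$. The $(q,k)$ entries of $\Phi B=B\Phi$ give $b_{qk}=0$ for $k\ne q$. Then $g_q=0$ and $\xi_q=0$, contrary to $E_q(B)>0$. The claim follows.

By the separation theorem there is $Z$ such that $\mathrm{Re}\,\mathrm{tr}(\Phi Z)$ is negative on $\mathcal C$ and zero on all matrices commuting with $B$. Since $\mathrm{tr}(\Phi[X,B])=\mathrm{tr}([B,\Phi]X)$, the latter property means that $Z=[X,B]$ for some $X$. ∎

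**Lemma 3.** *Let $\mathcal U$ be the connected component of $\{B\in\mathcal M:N(B)<1/2\}$ that contains $\Lambda$. Then $E\le0$ on $\mathcal U$.*

*Proof.* We use a deformation argument of the kind standard in critical point theory. Fix $\eta$ with $0<\eta\le(1-2^{-1/p})\min_ir_i$. For $0\le s\le1/2$ let

$$\Omega_s=\{B\in\mathcal M:\ N(B)\le s,\ E(B)\le\eta\},$$

and let $\Gamma_s$ be its connected component containing $\Lambda$. Every matrix in $\Omega_s$ is admissible. The set $\Omega_s$ is compact and semialgebraic, so $\Gamma_s$ is compact and path connected [3, Chapter 2].

Suppose that $\Gamma_{1/2}$ meets $\{E=\eta\}$, and let $s$ be the infimum of the levels at which this happens. A decreasing intersection of compact connected sets is connected, so $\Gamma_s$ itself meets $\{E=\eta\}$. Also $s>0$, because $\Omega_0=\{\Lambda\}$. Choose a path $B(t)$, $0\le t\le1$, in $\Omega_s$ with $B(0)=\Lambda$ and $E_q(B(1))=\eta$ for some $q$.

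For each $t$ there is a matrix $X$ with

$$N\big(B(t)+[X,B(t)]\big)<s. \tag{13}$$

If $B(t)=\Lambda$, take $X=0$. Otherwise take a small positive multiple of the matrix in Lemma 2, using its second assertion when $t=1$. Condition (13) is open in $t$ and convex in $X$. A partition of unity therefore gives a continuous $X(t)$ satisfying (13), with

$$X(0)=0,\qquad E_q'\big(B(1);[X(1),B(1)]\big)>0 .$$

By compactness, the left side of (13) is then at most $s-\delta$ for some $\delta>0$.

Consider the path in $\mathcal M$

$$B_\varepsilon(t)=e^{\varepsilon X(t)}B(t)e^{-\varepsilon X(t)}=B(t)+\varepsilon[X(t),B(t)]+O(\varepsilon^2).$$

It starts at $\Lambda$. By convexity, $N(B_\varepsilon(t))\le s-\varepsilon\delta+O(\varepsilon^2)$ uniformly in $t$. For small $\varepsilon>0$ we thus have $\max_tN(B_\varepsilon(t))<s$ and $E(B_\varepsilon(1))>\eta$. Stopping this path when $E$ first equals $\eta$ contradicts the definition of $s$.

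So $\Gamma_{1/2}$ does not meet $\{E=\eta\}$. Hence no path in $\mathcal U$ starting at $\Lambda$ can reach $\{E=\eta\}$, and $E<\eta$ on $\mathcal U$. Let $\eta\to0$. ∎

*Proof of Theorem 1.* Let $\mathcal D_p$ be the convex domain of complex matrices $A$ with zero diagonal and $N(A)<1/2$. Define $f:\mathcal U\to\mathcal D_p$ by deleting the diagonal. This is a holomorphic map between connected complex manifolds of the same dimension.

By Lemma 3, $\mathcal U$ is bounded. It is also closed in $\{B\in\mathcal M:N(B)<1/2\}$. Hence $f$ is proper. Lemma 3 also gives $f^{-1}(0)=\{\Lambda\}$. The tangent space of $\mathcal M$ at $\Lambda$ consists of all matrices with zero diagonal, so the differential of $f$ at $\Lambda$ is the identity. Thus $f$ has topological degree one.

We use three standard facts (see [8]). A compact analytic subset of $\mathbb C^m$ is finite. For a holomorphic map between manifolds of equal dimension, the local degree at an isolated point of a fibre is at least one. A bijective holomorphic map between such manifolds has a holomorphic inverse. The first two show that every fibre of $f$ is a single point, and the third shows that $f$ is biholomorphic.

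Put $x_i(A)=\xi_i(f^{-1}(A))$ on $\mathcal D_p$. Lemma 3 gives $|x_i(A)|\le g_i(A)$.

Since $f$ is injective near $\Lambda$, the germ of $x$ at $0$ is determined by the requirements of the theorem. The domains $\mathcal D_p$ increase to $\mathcal D$ as $p\to\infty$. By the identity theorem, the maps just constructed fit together to a unique map on $\mathcal D$. The map $A\mapsto\overline{x(\bar A)}$ meets the same requirements and so equals $x$. Hence $x(A)$ is real for real $A$. ∎

## 3. Conditions for Real Solvability

For Problem G we use the quantities of [13]:

$$s_{ij}=a_{ij}+\sum_k(\lambda_k-a_{kk})a_{ij}^{(k)},\qquad l_i=\sum_{j\ne i}|s_{ij}|,\qquad h_i^{(k)}=\sum_{j\ne i}|a_{ij}^{(k)}| .$$

**Theorem 2.** *Suppose that there are numbers $\sigma_i\ge0$ with*

$$\sigma_i\ge l_i+\sum_kh_i^{(k)}\sigma_k\quad\text{for all }i,\qquad |\lambda_i-\lambda_j|\ge\sigma_i+\sigma_j\quad\text{for all }i\ne j. \tag{14}$$

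*Then Problem G has a real solution with $|c_i-(\lambda_i-a_{ii})|\le\sigma_i$ for all $i$.*

*Proof.* Write $c_i=\lambda_i-a_{ii}+v_i$. Then $A(c)=\Lambda+\mathrm{diag}\,v+W(v)$, where $W(v)$ has zero diagonal and off-diagonal entries $s_{ij}+\sum_kv_ka_{ij}^{(k)}$. On the box $\mathcal B=\{v\in\mathbb R^n:|v_i|\le\sigma_i\}$ we have $g_i(W(v))\le\sigma_i$.

For $0<\theta<1$, the positive numbers

$$r_i=\theta\sigma_i+\tfrac12(1-\theta)\min_{j\ne k}|\lambda_j-\lambda_k|$$

satisfy (4), and $\theta W(v)\in\mathcal D$ for $v\in\mathcal B$. By Theorem 1, the continuous map $v\mapsto x(\theta W(v))$ sends $\mathcal B$ into itself. Brouwer's theorem gives $v\in\mathcal B$ with $\Lambda+\mathrm{diag}\,v+\theta W(v)\in\mathcal M$. Let $\theta\to1$ and take a convergent subsequence of these points $v$. ∎

Taking $A_k=e_ke_k^T$ gives the first corollary. For the second, write $DA=\sum_kc_ke_ke_k^TA$.

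**Corollary 1.** *If (3) holds, then Problem A has a real solution with $|c_i-\lambda_i|\le g_i$ for all $i$.*

**Corollary 2.** *For Problem M, suppose that all $g_i<1$, and put $\sigma_i=|\lambda_i|g_i/(1-g_i)$. If $|\lambda_i-\lambda_j|\ge\sigma_i+\sigma_j$ for all $i\ne j$, then there is a real solution with $|c_i-\lambda_i|\le\sigma_i$ for all $i$.*

**Remark 1.** For $K=1$, Theorem 2 of [13] assumes that $H=(h_i^{(k)})$ has spectral radius less than one. It takes $\sigma=(I-H)^{-1}l$ and requires gaps of at least $2\max(\sigma_i,\sigma_j)$. Our Theorem 2 contains this result, with the same bound on $c$.

For $K<1$, neither (1) nor (3) implies the other. If $n=10$ and all off-diagonal entries equal $1$, then (1) with $K=1/3$ requires gaps of $14$, while (3) requires $18$. The next example goes in the other direction.

**Example 1.** Let $\lambda=(-1,1,8)$, let $a_{12}=a_{23}=1$ and $a_{31}=6$, and let the other entries vanish. Then (3) holds. The solution in Corollary 1 consists of the zeros of $z^3-8z^2-z+14$, namely $c\approx(-1.283,\,1.381,\,7.902)$.

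Condition (1) fails for every $K$ and every numbering of the eigenvalues, even after a diagonal similarity of $A$. Such a similarity preserves $g_1g_2g_3=6$. For the two rows assigned to $-1$ and $1$, (1) bounds one row sum by $2/(K+1/K)$ and the other by $2/(K+1)$. It bounds the third row sum by $9/(K+1/K)$. Hence it would give

$$6\le\frac{36}{(K+1)(K+1/K)^2}.$$

But the denominator exceeds $6$, as one sees separately for $K\le1/2$ and $K>1/2$.

## 4. Lower Bounds

Let $F:[0,\infty)^4\to\mathbb R$ be continuous and positively homogeneous of degree one. Call $F$ *sufficient* if, for every $n\ge2$, Problem A has a real solution whenever

$$|\lambda_i-\lambda_j|\ge F(g_i,g_j,|a_{ij}|,|a_{ji}|)\qquad\text{for all }i\ne j. \tag{15}$$

Conditions (1), (2) and (3) all have this form.

**Theorem 3.** *Every sufficient $F$ satisfies*

$$F(1,1,1,1)\ge2,\qquad \max\{F(1,0,0,0),\,F(0,1,0,0)\}\ge1. \tag{16}$$

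*The sufficient function $F=g_i+g_j$ gives equality in both.*

The following lemma supplies unsolvable problems. Its conclusion excludes every real solution, wherever it may lie.

**Lemma 4.** *Let the only nonzero entries of $A$ be $a_{12},a_{23},\dots,a_{n-1,n},a_{n1}$, and let $w$ be their product. Put $P(z)=\prod_k(z-\lambda_k)$. If a real zero $z_0$ of $P'$ satisfies $wP(z_0)<0$ and $|P(z_0)|<|w|$, then Problem A has no real solution.*

*Proof.* We have $\det(zI-A-D)=\prod_k(z-c_k)-w$. So a real solution would make all zeros of $Q=P+w$ real.

For a nonconstant real polynomial with only real zeros, the logarithmic derivative has negative derivative away from the zeros. Since $P'(z_0)=Q'(z_0)=0$, this gives $P''(z_0)/P(z_0)<0$ and $Q''(z_0)/Q(z_0)<0$. But $P''=Q''$, while $P(z_0)$ and $Q(z_0)$ have opposite signs. ∎

*Proof of Theorem 3.* If $n=2$ and $a_{12}=a_{21}=1$, the eigenvalues of $A+D$ differ by $\sqrt{(c_1-c_2)^2+4}\ge2$. This proves the first inequality.

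Suppose that the second fails. Choose $\alpha\in(0,1)$ larger than both $F(1,0,0,0)$ and $F(0,1,0,0)$. By continuity there is $t\ge2$ such that

$$F(1,a,0,b),\ F(a,1,b,0)\ \le\ \alpha(1-1/t)\qquad\text{for }0\le a,b\le1/t. \tag{17}$$

Let $C=1+\max_{[0,1]^4}|F|$. For $n\ge3$ take the matrix of Lemma 4 with

$$a_{k,k+1}=t^k\quad(k<n),\qquad a_{n1}=\pm t^n,$$

so that $g_k=t^k$. Prescribe

$$\lambda_k=\alpha t^k\quad(k<n),\qquad\lambda_n=Ct^n .$$

If $j<i<n$, then $a_{ij}=0$, $|a_{ji}|\le g_j\le g_i/t$, and $\lambda_i-\lambda_j\ge\alpha(1-1/t)g_i$. So (17) gives (15) for both orders of the pair. If $j<n$, then $\lambda_n-\lambda_j\ge(C-1)t^n$, which again gives (15) for both orders.

Let $z_0$ be the zero of $P'$ in $(\lambda_1,\lambda_2)$. Then $|z_0-\lambda_1|\le t\lambda_1$, and $|z_0-\lambda_k|\le\lambda_k$ for $k\ge2$. Hence

$$|P(z_0)|\le t\prod_k\lambda_k=tC\alpha^{n-1}|w| .$$

For large $n$ this is less than $|w|$. Choose the sign of $a_{n1}$ so that $wP(z_0)<0$. By Lemma 4 there is no real solution, so $F$ is not sufficient.

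The last assertion follows from Corollary 1. ∎

**Corollary 3.** *(i) For real $\alpha,\beta$, the function $\alpha\max(g_i,g_j)+\beta\min(g_i,g_j)$ is sufficient if and only if $\alpha\ge1$ and $\alpha+\beta\ge2$.*

*(ii) A continuous, symmetric, concave and positively homogeneous function $F(g_i,g_j)$ is sufficient if and only if $F(g_i,g_j)\ge g_i+g_j$ everywhere.*

*Proof.* Let $a\ge b\ge0$. In (i), $F(a,b)=(a-b)F(1,0)+bF(1,1)$. In (ii), concavity and homogeneity give the same relation with $\ge$. In either case (16) implies $F(a,b)\ge a+b$. Conversely, this inequality implies (16), and it implies sufficiency by Corollary 1. ∎

**Remark 2.** By Theorem 3, the coefficient $K+1$ in (1) cannot be replaced by any number below $1$, however large a multiple of $|a_{ij}|+|a_{ji}|+\min(g_i,g_j)$ is added.

Also, no function $C\sqrt{g_ig_j}$ is sufficient, although $C=2$ works for $n=2$. Thus the geometric mean, which occurs in Brauer's ovals of Cassini [4], gives no dimension-free condition for the inverse problem.

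The bound on $c$ in Corollary 1 is attained: for $a_{12}=a_{21}=1$ and $\lambda=(-1,1)$, the only solution is $c=0$.

Among the functions $\alpha g_i+\beta|a_{ij}|$, which have the shape of (1), the only one giving equality twice in (16) is $g_i+|a_{ij}|$. It is at most the right side of (1) for every $K$, so it would be a natural replacement for the whole family. It is not sufficient.

**Example 2.** Let $\lambda=(0,2,6)$, let $a_{12}=1$, $a_{23}=2$ and $a_{31}=-3$, and let the other entries vanish. Then $|\lambda_i-\lambda_j|\ge g_i+|a_{ij}|$ for all $i\ne j$. However, $w=-6$, and

$$0<P(z)=z(2-z)(6-z)<6\qquad\text{for }0<z<2 .$$

By Lemma 4 there is no real solution. So no sufficient condition of the shape of (1) attains both bounds in (16).

## 5. A Numerical Method

Under the strict form of (3), a solution of Problem A can be computed by a series of Rayleigh–Schrödinger type. We expand the polynomial system $(A+D)T=T\Lambda$, $t_{ii}=1$, used in [13].

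**Algorithm S.**

1) Set $T^{(0)}=I$. For $m=1,\dots,M$, form $Z=(z_{ij})=AT^{(m-1)}$ and put

$$x_i^{(m)}=-z_{ii},\qquad t_{ii}^{(m)}=0,\qquad t_{ij}^{(m)}=\frac{z_{ij}+\sum_{k=1}^{m-1}x_i^{(k)}t_{ij}^{(m-k)}}{\lambda_j-\lambda_i}\quad(i\ne j).$$

2) Return $c_i^{(M)}=\lambda_i+\sum_{m=1}^Mx_i^{(m)}$.

Step $m$ takes one matrix product and $O(mn^2)$ further operations.

**Theorem 4.** *For Problem A, suppose that*

$$\theta=\max_{i\ne j}\frac{g_i+g_j}{|\lambda_i-\lambda_j|}<1 .$$

*Then $c^{(M)}$ converges to a real solution $c$, and*

$$|c_i-c_i^{(M)}|\le\frac{g_i\,\theta^M}{1-\theta}. \tag{18}$$

*Proof.* Let $\theta<\theta_1<1$. For small $\varepsilon>0$ the numbers $r_i=g_i/\theta_1+\varepsilon$ satisfy (4). By Theorem 1, $x(\zeta A)$ is holomorphic in $\zeta$ near the disc $|\zeta|\le1/\theta_1$, and $|x_i(\zeta A)|\le|\zeta|g_i$ there.

For small $\zeta$, the matrix $\Lambda+\mathrm{diag}\,x(\zeta A)+\zeta A$ has a holomorphic eigenvector matrix $T(\zeta)$ with unit diagonal and $T(0)=I$. It satisfies

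$$x_i=-\zeta(AT)_{ii},\qquad(\lambda_j-\lambda_i)t_{ij}=\zeta(AT)_{ij}+x_it_{ij}\quad(i\ne j).$$

Comparing powers of $\zeta$ shows that $x^{(m)}$ is the $m$th Taylor coefficient of $x(\zeta A)$. The series converges at $\zeta=1$, so $c_i=\lambda_i+x_i(A)$ is its limit and is a real solution.

Cauchy's estimate gives $|x_i^{(m)}|\le g_i\theta_1^{m-1}$. Letting $\theta_1\to\theta$ and summing over $m>M$ yields (18). ∎

**Example 3.** Let $\lambda=(-1,1)$ and $a_{12}=a_{21}=\theta>0$. Then $x_2(\zeta A)=\sqrt{1-\theta^2\zeta^2}-1$, whose Taylor series has radius of convergence $1/\theta$. So the rate in (18) cannot be improved. For $\theta>1$ the algorithm diverges, and the problem has no real solution.
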